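\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Rtr}{\mathrm{Reg}_{\mathrm{tr}}}
\newcommand{\Ropt}{\mathrm{Reg}_{\mathrm{opt}}}
\newcommand{\wu}{\hat\theta_{\mathrm{wu}}}
\newcommand{\Wlin}{\mathcal{W}_{\mathrm{lin}}}

\title{When Is Exploration Free? Safe Online Learning of the Linear Quadratic Regulator with Dependent Noise}
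\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that learns an unknown system under a safety constraint must keep a margin that covers its uncertainty. Schiffer and Janson showed that for scalar linear systems with i.i.d.\ noise this does not change the rate of regret: enforcing the constraint makes the controller non-linear, the non-linearity identifies the system, and the regret is $\tO(\sqrt T)$. We determine what remains of this free exploration when the noise is dependent. For systems of any dimension with an invertible input matrix, and noise whose conditional mean is at most $\eta$, the minimax regret against truncated linear controllers is $\tilde\Theta(\sqrt T+\min\{\eta T,T^{2/3}\})$. In particular it is $\tilde\Theta(T^{2/3})$ for arbitrary bounded disturbances, where the unconstrained problem is known to have regret $\tO(\sqrt T)$. Against the optimal safe controller, the lower bound holds for every system whose constraint binds, and it is paid even when the noise turns out to be i.i.d. Linear dependence behaves differently. For autoregressive noise with unknown coefficients, the non-linearity of the optimal safe controller separates the dynamics from the noise, and we obtain $\tO(\sqrt T)$ regret against all safe controllers. This holds outside an explicit null set of systems, on which $T^{2/3}$ can be unavoidable.
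\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Safety constraints make model error expensive. In the unconstrained linear quadratic regulator (LQR), an error of size $\epsilon$ in the dynamics costs order $\epsilon^2$ per step. A safe learner must also stay a distance $\epsilon$ from the boundary of the safe region, and this costs order $\epsilon$ per step. Buying accuracy $\epsilon$ with random inputs costs order $\epsilon^{-2}$. Over $T$ steps, these terms balance at regret $\sqrt T$ without constraints and $T^{2/3}$ with them.

\citet{sj24,sj25} found a way around this calculation. A controller that is clipped at the boundary is non-linear, so its states and controls are not collinear, and least squares identifies the system without further random inputs. With this \emph{free exploration} they obtained $\tO(\sqrt T)$ regret in one dimension. Their result suggests that safe learning is no harder than unconstrained learning.

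Free exploration, however, relies on observational data. The controls are functions of past noise, and the learner credits the dynamics with whatever the controls predict about the next state. This is justified when past noise says nothing about the mean of future noise, which is false for disturbances such as wind or outdoor temperature. Without constraints the issue does not affect the rate, since \citet{s20} achieves $\tO(\sqrt T)$ regret for arbitrary bounded disturbances. We ask whether the same is true with constraints.

\subsection{Setting and Motivation}
We keep the problem of \citet{sj25}: unknown linear dynamics, a known quadratic cost, and a constraint that must hold at every step with high probability. We allow any dimension, and we let the noise depend on its own past. The noise never reacts to the controls.

Consider a thermostat that raises the heating after the room cools. Its records mix the effect of the heater with the way the weather evolves after a cold spell. A stronger heater in slightly different weather can produce exactly the same records. The difference is harmless on ordinary days, but it decides whether the room overheats on an unusual one. The thermostat can resolve it by randomizing the heating or cover it with a margin, and both choices are costly.

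\subsection{Our Contribution}
\begin{thm}[Informal]
Consider safe LQR learning in any dimension, with an invertible input matrix.
\begin{enumerate}
\item If the conditional mean of the noise is at most $\eta$, the minimax regret against truncated linear controllers is $\tilde\Theta(\sqrt T+\min\{\eta T,T^{2/3}\})$.
\item For every system whose constraint binds, an algorithm that is safe under such noise has at least this regret against the optimal safe controller, even when the noise is i.i.d.
\item If the noise is autoregressive with unknown coefficients, then for almost every system $\tO(\sqrt T)$ regret against the optimal safe controller is possible.
\end{enumerate}
\end{thm}

The first part shows that safety makes LQR learning polynomially harder under arbitrary disturbances. The separation already occurs for a scalar system whose noise remembers a single step. At $\eta=0$ it gives $\tO(\sqrt T)$ regret in any dimension without knowledge of the noise law. The second part shows that the loss is not confined to special examples, and that testing the noise for independence cannot avoid it. The third part identifies a broad class of strongly correlated noise for which exploration remains free.

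The main idea of the lower bound is to hide a change in the dynamics inside the noise, along the trajectory of the optimal controller. That trajectory is a function of past noise alone, so the modified noise is still exogenous. The learner can then detect the change only by leaving the optimal trajectory.

\subsection{Related Work}
Safe learning of constrained LQR was studied by \citet{dean19} and \citet{li21safe}. The latter prove $\tO(T^{2/3})$ regret against linear controllers for bounded i.i.d.\ noise. \citet{sj24} introduced free exploration. \citet{sj25}, our starting point, introduced the truncated linear baseline and proved $\tO(\sqrt T)$ regret for scalar systems with a known i.i.d.\ noise law. \citet{hja26} obtain $\tO(\sqrt T)$ regret in any dimension against linear controllers, for i.i.d.\ Gaussian noise and per-step chance constraints. Like them, we enforce safety by scaling toward a safe point. \citet{sal26} gives examples of linear regret caused by a ceiling on the information that can be gathered safely. Our setting has no such ceiling.

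Control under arbitrary disturbances was studied for known dynamics by \citet{agarwal19} and, with constraints, by \citet{li21online}. For unknown dynamics without constraints, \citet{hks20} identify the system with random inputs, as our warm-up does. \citet{ssh20} and \citet{s20} use the curvature of the cost to absorb model error, and we borrow this device. The term $\eta T$ is familiar from misspecified linear bandits \citep{lsw20}, and the need to randomize under confounding from semiparametric bandits \citep{kws18}. Our lower bound follows \citet{sf20} in using an alternative that the optimal controller cannot detect. Their alternative changes only the dynamics and relies on the optimal controller being linear.

It is a classical observation that non-linear feedback can make closed-loop data informative under colored noise \citep{gls77,fl99}. We prove a finite-time version for the optimal safe controller and turn it into a regret bound.

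\section{Preliminaries}

\subsection{Dynamics and Cost}
States and controls lie in $\R^n$. Starting from $x_0=0$,
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1.
\]
We write $\theta=(A,B)$, $z_t=(x_t,u_t)$ and $y_t=\theta z_t$, so that $x_{t+1}=y_t+w_t$. A controller $\pi$ chooses $u_t$ from the observed history and a private random seed. Its total cost is
\[
J(\pi)=x_T^\top Qx_T+\sum_{t<T}\ell(z_t),\qquad \ell(x,u)=x^\top Qx+u^\top Ru,
\]
for known $Q,R\succ0$. The noise sequence is \emph{exogenous}: it is independent of the seed, and its law does not depend on the controller. We fix a known noise level $\bar w$ with $1\le\bar w=\tO(1)$ and consider two classes of laws.

\begin{definition}
The class $\mathcal W_\eta$ contains the laws for which $\norm{\E[w_t\mid w_{<t}]}\le\eta$, the difference $w_t-\E[w_t\mid w_{<t}]$ is conditionally $\bar w$-subgaussian, and $\P(\max_t\norm{w_t}>\bar w)\le T^{-2}$.
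\end{definition}

Thus $\mathcal W_0$ consists of martingale differences, while $\mathcal W_{\bar w}$ contains every sequence bounded by $\bar w$, random or not.

\begin{definition}
Fix known constants $K\ge1$ and $\alpha\in(0,1)$, and a known mean-zero subgaussian law $\mathcal D$ with a continuous, everywhere positive density. The class $\Wlin$ contains the processes
\[
w_t=\sum_{j\ge1}\Phi_jw_{t-j}+\xi_t=\sum_{j\ge0}\Psi_j\xi_{t-j},\qquad \xi_0,\xi_1,\dots\text{ i.i.d.\ from }\mathcal D,
\]
started from zero, with $\norm{\Phi_j}\le K\alpha^j$ and $\sum_j\norm{\Psi_j}\le K$. For this class we set $\bar w=K\log T$.
\end{definition}

The coefficients $\Phi_j$ are unknown and need not be small. Every stable and invertible ARMA filter is allowed for suitable $K$ and $\alpha$.

\subsection{Safety Constraints}
\begin{definition}\label{def:safe}
A run is \emph{safe} for dynamics $\theta$ if $\theta z_t\in D$ for all $t<T$.
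\end{definition}
\begin{assum}\label{as:set}
The set $D$ is known, closed and convex, and $\{\norm y\le r\}\subseteq D\subseteq\{\norm y\le\bar r\}$ for constants $r,\bar r>0$.
\end{assum}

For i.i.d.\ mean-zero noise this is the expected-state constraint of \citet{sj25}. For dependent noise it should be read as a robust state constraint. If $D$ is the set of $y$ with $y+w\in\mathcal X$ for all $\norm w\le\bar w$, then a safe run stays in $\mathcal X$ whenever the noise is bounded by $\bar w$.

Our lower bounds are not an artifact of this formulation. Let $n=1$, and suppose an algorithm stays in an interval $\mathcal X$ with probability $1-\delta$ for every sequence bounded by $\bar w$. Replacing a single $w_t$ by $\pm\bar w$ does not change $y_t$. Hence the algorithm satisfies Definition~\ref{def:safe} with probability at least $1-2T\delta$.

\subsection{Baseline Classes}
Fix $\gamma\in(0,1/2]$. For matrices with $\gamma I\preceq M\preceq I$ and $L^\top ML\preceq(1-\gamma)^2M$, let $f(x)$ be the projection of $Lx$ onto $D$ in the norm $\norm v_M=(v^\top Mv)^{1/2}$. Let $\mathcal C_{\mathrm{tr}}$ be the set of these maps. Each defines a \emph{truncated linear controller} $\pi_f(x)=B^{-1}(f(x)-Ax)$, which is safe because it produces $y_t=f(x_t)$. Every stable closed-loop matrix $L$ is allowed for some $\gamma$. For $n=1$ these are the controllers of \citet{sj25}, except that the closed-loop gain lies in $[-1+\gamma,1-\gamma]$ instead of $[0,1]$. Such a stability margin is customary under arbitrary disturbances. We compare with the best controller in hindsight, run on the same noise:
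\[
\Rtr=J(\pi^{\mathrm{alg}})-\inf_{f\in\mathcal C_{\mathrm{tr}}}J(\pi_f).
\]

When the noise is i.i.d.\ and subgaussian, or lies in $\Wlin$, we also use the strongest causal baseline. Let $J^*$ be the infimum of $\E J(\pi)$ over all controllers that know $\theta$ and the noise law and are safe with probability one. Define
\[
\Ropt=\E\big[J(\pi^{\mathrm{alg}})\,1\{\text{safe}\}\big]-J^*.
\]
Unsafe runs are controlled separately, through their probability. A lower bound on $\Ropt$ is also a lower bound on expected regret, and it rules out better high-probability bounds as well. Indeed, a safe run costs $O(\sum_t(1+\norm{w_t}^2))$, so by H\"older's inequality
\begin{equation}\label{eq:holder}
\E\big[J(\pi)1\{\text{safe}\}1_F\big]=O\big(T\,\P(F)^{3/4}\big)\quad\text{for every event }F.
\end{equation}

\subsection{Initial Uncertainty}
As in \citet{sj25}, the learner starts with a controller that leaves some room to explore.

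\begin{assum}\label{as:init}
The dynamics lie in a known set $\Theta$ on which $\norm\theta\le K$ and $\norm{B^{-1}}\le K$. There is a known map $\pi^{\mathrm{init}}$ such that
\[
Ax+B\big(\pi^{\mathrm{init}}(x)+s/\log T\big)\in D
\]
for all $\theta\in\Theta$, $\norm x\le\bar r+\bar w$ and $s\in\{-1,1\}^n$.
\end{assum}

For example, $\Theta$ may be a ball of radius $c/\bar w$ around $(A_0,B_0)$ for a small constant $c$, with $\pi^{\mathrm{init}}(x)=-B_0^{-1}A_0x$.

\subsection{Problem Statement}
\begin{problem}[Safe LQR Learning with Dependent Noise]
Under Assumptions~\ref{as:set} and~\ref{as:init}, and given a class of noise laws, find an algorithm that is safe with probability $1-o(1/T)$ for every $\theta\in\Theta$ and every law in the class, and whose regret is as small as possible.
\end{problem}

All statements are for sufficiently large $T$, with $n$, $Q$, $R$, $D$, $K$, $\alpha$ and $\gamma$ fixed. Further notation is collected in Appendix~\ref{app:notation}.

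\section{Theoretical Results}
Let
\[
\rho(T,\eta)=\sqrt T+\min\{\eta T,\;T^{2/3}\}.
\]

\begin{thm}\label{thm:upper}
For every $\eta\ge0$, every $\theta\in\Theta$ and every noise law in $\mathcal W_\eta$, with probability $1-O(T^{-2})$, Algorithm~\ref{alg:main} is safe and has $\Rtr=\tO(\rho(T,\eta))$.
\end{thm}

The proof is in Appendix~\ref{app:upper}. For the lower bound, call a law $\mathcal D$ \emph{regular} if it is mean-zero and subgaussian and has a density $p$ such that, for some constant $I_{\mathcal D}$,
\[
1-\int\sqrt{p(w)p(w-h)}\,dw\le I_{\mathcal D}\norm h^2\quad\text{for all }h.
\]
The last condition holds when the Fisher information is finite, as it is for non-degenerate Gaussians.

Let $J^{\mathrm{unc}}$ be the optimal expected cost without the constraint. The constraint \emph{binds} at $(\theta,\mathcal D)$ if $J^*-J^{\mathrm{unc}}=\Omega(T)$ under i.i.d.\ noise from $\mathcal D$. This is the case whenever the unconstrained regulator, in steady state, violates the constraint with positive probability (Lemma~\ref{lem:opt}). For Gaussian noise it is therefore the case whenever $A\ne0$.

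\begin{thm}\label{thm:lower}
Fix any $\theta$ with $B$ invertible and any regular $\mathcal D$ at which the constraint binds. There is $c>0$ such that the following holds for every $\eta\ge0$. Suppose an algorithm is safe with probability at least $1-1/T$ whenever
\begin{itemize}
\item the dynamics are $(1+\epsilon)\theta$ with $0\le\epsilon\le T^{-1/3}$, and
\item the noise is $w_t=\xi_t+b_t(\xi_{<t})$, with $\xi_t$ i.i.d.\ from $\mathcal D$ and $\norm{b_t}\le\min\{\eta,T^{-1/3}\}$.
\end{itemize}
Then, under dynamics $\theta$ and i.i.d.\ noise from $\mathcal D$, it has $\Ropt\ge c\,\rho(T,\eta)$.
\end{thm}

In particular, an algorithm with $\tO(\sqrt T)$ regret on such an instance loses its safety guarantee under some noise whose conditional mean is only $\tO(T^{-1/2})$. For $\eta\ge T^{-1/3}$ the bound is tight at every instance (Remark~\ref{rem:tight}). By applying it where a truncated linear controller is exactly optimal, we match Theorem~\ref{thm:upper} for all $\eta$.

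\begin{corollary}\label{cor:minimax}
There is a scalar problem satisfying Assumptions~\ref{as:set} and~\ref{as:init}, with $\bar w=8$, for which the following holds for every $\eta\ge0$. If, for all $\theta\in\Theta$ and all laws in $\mathcal W_\eta$, an algorithm is safe and has $\Rtr\le b$ with probability at least $1-1/T$, then $b=\Omega(\rho(T,\eta))$. This remains true if the noise is also known to be a mean-zero, one-dependent Markov chain.
\end{corollary}

The noise used in Theorem~\ref{thm:lower} imitates the optimal controller, so it depends non-linearly on its past. Linear noise usually cannot do this. Define
\begin{equation}\label{eq:gamma}
S=B^{-\top}RB^{-1},\qquad P=Q+A^\top SA,\qquad \Gamma=SA-P\Phi_1.
\end{equation}

\begin{thm}\label{thm:linear}
For every $\theta\in\Theta$ and every noise law in $\Wlin$, Algorithm~\ref{alg:linear} is safe with probability $1-O(T^{-2})$. If $\Gamma$ is invertible, then $\Ropt=\tO(\sqrt T)$.
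\end{thm}

The constant in the regret bound depends on $\norm{\Gamma^{-1}}$, which the algorithm does not need to know. Since $P\succ0$, for each $\theta$ the condition excludes only a null set of matrices $\Phi_1$. In one dimension it excludes a single value. The condition cannot be dropped.

\begin{proposition}\label{prop:exception}
Let $n=2$, $A=\mathrm{diag}(1,0)$, $B=Q=R=I$, $D=[-1,1]^2$ and $\mathcal D=N(0,I)$. Suppose an algorithm is safe with probability at least $1-1/T$ for all dynamics within $T^{-1/3}$ of $\theta$ and all noise $w_t=\Phi_1w_{t-1}+\xi_t$ with $\norm{\Phi_1}\le T^{-1/3}$. Then $\Ropt=\Omega(T^{2/3})$ under dynamics $\theta$ and $\Phi_1=0$.
\end{proposition}

The lower bounds are proved in Appendix~\ref{app:lower}, and Theorem~\ref{thm:linear} in Appendix~\ref{app:linear}. The lower bounds use the following continuity property. It is a mean-square counterpart, for the optimal safe controller in any dimension, of the continuity that \citet{sj25} prove for scalar truncated linear controllers.

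\begin{lemma}\label{lem:stable}
Let $w_t$ be i.i.d., mean-zero and subgaussian. Let $z_t^*(v)$ be the state and control that the optimal safe feedback for this law produces at time $t$ on an arbitrary noise sequence $v$. If each $h_t$ is a square-integrable function of the seed and $w_{<t}$, then
\[
\E\sum_{t<T}\norm{z_t^*(w-h)-z_t^*(w)}^2=O\Big(\E\sum_{t<T}\norm{h_t}^2\Big).
\]
\end{lemma}

\section{Algorithms and Proof Sketches}
Both algorithms use two subroutines and a parameter $\beta$, which is a sufficiently large power of $\log T$ determined by known quantities.

The \emph{warm-up} of length $N$ plays $u_t=\pi^{\mathrm{init}}(x_t)+s_t/\log T$ for $t<N$, where the $s_t$ are independent and uniform on $\{-1,1\}^n$. It returns the instrumental-variable estimate
\begin{equation}\label{eq:iv}
\wu=\Big(\sum_{t=1}^{N-1}x_{t+1}\psi_t^\top\Big)\Big(\sum_{t=1}^{N-1}z_t\psi_t^\top\Big)^{-1},\qquad\psi_t=(s_{t-1},s_t).
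\end{equation}
The \emph{safe step} takes an estimate $\hat\theta$, a norm $\omega$ that bounds its prediction error, and a target $\bar y\in D$. It plays $u_t=u(m_t)$, where
\begin{equation}\label{eq:step}
u(m)=\hat B^{-1}\big((1-m)\bar y-\hat Ax_t\big),\qquad m_t=\min\{m\in[0,1]:\omega(x_t,u(m))\le rm\}.
\end{equation}
If a step is ever undefined, the algorithm plays zero.

\begin{algo}[noise in $\mathcal W_\eta$]\label{alg:main}
Run the warm-up with $N=\lceil\rho(T,\eta)\rceil$. Let $\mathcal N\subset\mathcal C_{\mathrm{tr}}$ be a minimal $1/T$-net in the supremum norm on $\{\norm x\le\bar r+\bar w\}$. Let $p_N$ be uniform on $\mathcal N$, and set $\hat x_N^f=x_N$ for all $f\in\mathcal N$. For $t=N,\dots,T-1$:
\begin{enumerate}
\item If $\eta>T^{-1/3}$, set $\hat\theta_t=\wu$ and $\omega_t(z)=\beta\norm z/\sqrt N$. Otherwise set
\[
V_t=NI+\sum_{i<t}z_iz_i^\top,\quad
\hat\theta_t=\Big(N\wu+\sum_{i<t}x_{i+1}z_i^\top\Big)V_t^{-1},\quad
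\omega_t(z)=\frac{\beta N}{\sqrt T}\norm z_{V_t^{-1}}.
\]
\item Set $\hat z_t^f=\big(\hat x_t^f,\ \hat B_t^{-1}(f(\hat x_t^f)-\hat A_t\hat x_t^f)\big)$ and $\bar z_t=\sum_fp_t(f)\hat z_t^f$.
\item Take the safe step with $\hat\theta_t$, $\omega_t$ and target $\bar y_t=\sum_fp_t(f)f(\hat x_t^f)$.
\item Set $\hat w_t=x_{t+1}-\hat\theta_tz_t$ and update
\[
\hat x_{t+1}^f=f(\hat x_t^f)+\hat w_t,\qquad p_{t+1}(f)\propto p_t(f)\exp\big(-\ip{\nabla\ell(\bar z_t)}{\hat z_t^f}/\sqrt T\big).
\]
\end{enumerate}
\end{algo}

\paragraph{Upper bound.}
Algorithm~\ref{alg:main} simulates each baseline controller on the estimated noise and follows a weighted average. The margin needs to cover only the prediction error at the pair $z_t$ that is played, and these errors sum to $\tO(N)$. A baseline controller at distance $d$ from the average has an additional simulation error $\tO(d\sqrt{N/T})$. The curvature of the cost contributes $-\Omega(d^2)$ to the regret against it. The sum of the two is at most $\tO(N/T)$ per step.

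\paragraph{Lower bound.}
Let $y_t^*(\xi)$ be the optimal choice of $y_t$ on the noise sequence $\xi$. We compare dynamics $\theta$ and noise $\xi_t$ with dynamics $(1+\epsilon)\theta$ and noise $\xi_t-\epsilon y_t^*(\xi)$. In the second world,
\[
x_{t+1}=\theta z_t+\xi_t+\epsilon\big(\theta z_t-y_t^*(\xi)\big).
\]
The worlds therefore agree along the optimal trajectory. By strong convexity and Lemma~\ref{lem:stable}, telling them apart costs regret $\Omega(\epsilon^{-2})$. A learner that does not tell them apart must stay in $D/(1+\epsilon)$, and the Lagrange multipliers of the constraint price this margin at $\Omega(\epsilon T)$.

\paragraph{Linear noise.}
Let $q(x,y)=x^\top Qx+(y-Ax)^\top S(y-Ax)$, so that $\ell(z_t)=q(x_t,y_t)$. For noise in $\Wlin$, minimizing the expected cost amounts, up to $O(1)$, to the \emph{reduced problem} of minimizing $\E\sum_t\Lambda_t$ over causal $y_t\in D$, where
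\begin{equation}\label{eq:reduced}
\Lambda_t=q(y_{t-1},y_t)-2\ip{g_t}{y_t},\qquad g_t=SAw_{t-1}-P\sum_{j\ge1}\Phi_jw_{t-j}.
\end{equation}
The newest innovation enters $g_t$ through $\Gamma$. A large innovation moves $x_t$ proportionally, but it drives $y_t$ toward the boundary of $D$, where $y_t$ saturates. Hence $z_t$ varies in all $2n$ directions given the past. To exploit this, we eliminate the noise from the dynamics:
\begin{equation}\label{eq:arx}
x_{t+1}=\sum_{j\ge0}H_jz_{t-j}+\xi_t,\qquad H_0=\theta+(\Phi_1,0),\quad H_j=(\Phi_{j+1},0)-\Phi_j\theta\ \ (j\ge1).
\end{equation}
Writing $H_j=(H_j^x,H_j^u)$, we have
\begin{equation}\label{eq:recover}
B=H_0^u,\qquad A=H_0^x+H_1^u(H_0^u)^{-1}.
\end{equation}
So excitation of the two most recent lags suffices, however long the memory of the noise is.

\begin{algo}[noise in $\Wlin$]\label{alg:linear}
Run the warm-up with $N=\lceil T^{1/10}\rceil$. Let $k=\lceil\log^2T\rceil$ and $\zeta_t=(z_t,\dots,z_{t-k})$. For each epoch $[\tau,\min\{2\tau,T\})$, where $\tau=N,2N,4N,\dots$:
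\begin{enumerate}
\item Set $V=I+\sum_{t<\tau}\zeta_t\zeta_t^\top$ and $\hat H=\sum_{t<\tau}x_{t+1}\zeta_t^\top V^{-1}$. Let $\nu_\tau^2$ be the norm of the leading $4n\times4n$ block of $V^{-1}$.
\item If $\nu_\tau<N^{-1/2}$, compute $\hat\theta$ from $\hat H$ by \eqref{eq:recover}. Otherwise set $\hat\theta=\wu$. Set $\epsilon_\tau=\beta\big(\min\{\nu_\tau,N^{-1/2}\}+\tau^{-1/2}\big)$.
\item During this epoch, let $\hat w_t=x_{t+1}-\hat\theta z_t$ for all $t$. Obtain $\hat\Phi$ by ridge regression, with penalty $1$, of $\hat w_t$ on $(\hat w_{t-1},\dots,\hat w_{t-k})$ over $t<\tau$.
\item Solve the reduced problem on this epoch for the model $(\hat\theta,\hat\Phi)$ by dynamic programming. At time $t$, let $\bar y_t$ be its optimal action given $(\bar y_{t-1},\hat w_{<t})$, starting from $\bar y_{\tau-1}=0$. Take the safe step with $\hat\theta$, $\omega(z)=\epsilon_\tau\norm z$ and target $\bar y_t$.
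\end{enumerate}
\end{algo}

\section{Discussion}
Whether exploration is free depends on what the learner may assume about the noise. With martingale noise, the data certify the controls that are being played, and our proof does not use non-linearity at all. With linearly correlated noise, non-linearity is what identifies the system. With general dependence, the noise can imitate the optimal controller, and the learner must pay to depart from it.

Our results have several limitations. We assume that $B$ is invertible, and we do not treat underactuated systems. Because of the stability margin $\gamma$, Theorem~\ref{thm:upper} at $\eta=0$ does not cover the marginally stable gains allowed by \citet{sj25}. The algorithms are not efficient in high dimension: the first uses $T^{O(n^2)}$ experts and the second solves a dynamic program. Theorem~\ref{thm:linear} needs innovations of full support, and its constant is large when the constraint is rarely active. It would be interesting to know whether the case distinction of \citet{sj25} between small and large noise extends that theorem to bounded innovations.

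\appendix

\section{Notation}\label{app:notation}
\begin{itemize}
\item $\norm\cdot$ is the Euclidean or operator norm, and $a_+=\max\{a,0\}$. Variables with a negative time index are zero.
\item $C$ and $c$ are positive constants that do not depend on $T$ or $\eta$ and may change between lines. The symbols $\tO$, $\tilde\Omega$ and $\tilde\Theta$ hide such constants and powers of $\log T$.
\item $\F_t$ is generated by the seed and $w_{<t}$. Thus $z_t$ and $y_t$ are $\F_t$-measurable.
\item $\mu>0$ is the smallest eigenvalue of $\mathrm{diag}(Q,R)$, so $\ell(z)\ge\mu\norm z^2$.
\item $S$ and $P$ are defined in \eqref{eq:gamma}. We have $q(x,0)=x^\top Px$ and $\nabla_xq(x,y)=2(Px-A^\top Sy)$.
\end{itemize}
Since $x_t=y_{t-1}+w_{t-1}$ and $u_t=B^{-1}(y_t-Ax_t)$,
\begin{equation}\label{eq:bounded}
y_{t-1},y_t\in D\quad\Longrightarrow\quad\norm{z_t}\le C(1+\norm{w_{t-1}}).
\end{equation}
The general Lemmas \ref{lem:warm}--\ref{lem:small} are stated and proved in Appendix~\ref{app:general}.

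\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{lemma}\label{lem:width}
With probability at least $1-3T^{-2}$, the noise is bounded by $\bar w$, Algorithm~\ref{alg:main} is safe, all $z_t$ and $\hat z_t^f$ are $\tO(1)$, and for all $t\ge N$ and all $z$,
\begin{equation}\label{eq:width}
\norm{(\hat\theta_t-\theta)z}\le\omega_t(z)\le\beta\sqrt{N/T}\,\norm z,\qquad rm_t=\omega_t(z_t),\qquad\sum_{i\ge N}\omega_i(z_i)=\tO(N).
\end{equation}
\end{lemma}

Lemma~\ref{lem:width} is proved in Appendix~\ref{app:width}. We work on its event. The warm-up and the terminal cost contribute $\tO(N)$ to the regret. Sums below run over $N\le t<T$.

\paragraph{Passing to the net.}
Let $v_M$ and $v_{M'}$ be the projections of $v$ onto $D$ in two admissible norms. Adding their variational inequalities gives $\gamma\norm{v_M-v_{M'}}\le\norm{M-M'}\norm{v-v_{M'}}$. So on the ball $\{\norm x\le\bar r+\bar w\}$, the value $f(x)$ is $\tO(1)$-Lipschitz in the bounded parameters $(L,M)$. Hence $\log|\mathcal N|=O(\log T)$.

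Each $f$ is a $(1-\gamma)$-contraction in its own norm, and its trajectory stays in that ball. Replacing $f$ by a nearest element of $\mathcal N$ therefore changes each state and control by $O(1/T)$, and the total cost by $\tO(1)$. Fix $f\in\mathcal N$, and let $z_t^f=(x_t^f,u_t^f)$ be the true trajectory of $\pi_f$.

\paragraph{Exponential weights.}
The losses in step 4 are bounded in absolute value by some $G=\tO(1)$. On any such loss sequence, exponential weights with rate $T^{-1/2}$ has regret at most $\sqrt T(\log|\mathcal N|+G^2/2)$ \citep[Theorem 2.2]{cbl06}. Let $d_t=\norm{\bar z_t-\hat z_t^f}$. Since $\ell$ is a quadratic form,
\begin{equation}\label{eq:hedge}
\sum_t\big[\ell(\bar z_t)-\ell(\hat z_t^f)\big]
=\sum_t\big[\ip{\nabla\ell(\bar z_t)}{\bar z_t-\hat z_t^f}-\ell(\bar z_t-\hat z_t^f)\big]
\le\tO(\sqrt T)-\mu\sum_td_t^2.
\end{equation}
The update also gives $\norm{p_{t+1}-p_t}_1\le e^{2G/\sqrt T}-1=\tO(T^{-1/2})$.

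\paragraph{Following the average.}
Write $\bar z_t=(\bar x_t,\bar u_t)$. We have $\bar x_N=x_N$, and by construction
\[
x_{t+1}=(1-m_t)\bar y_t+\hat w_t=\sum_{f'}p_t(f')\hat x_{t+1}^{f'}-m_t\bar y_t,\qquad
u_t-\bar u_t=-\hat B_t^{-1}\big(m_t\bar y_t+\hat A_t(x_t-\bar x_t)\big).
\]
The first identity gives $\norm{x_{t+1}-\bar x_{t+1}}\le\bar rm_t+\tO(T^{-1/2})$. With the second identity and \eqref{eq:width},
\begin{equation}\label{eq:track}
\sum_t\norm{z_t-\bar z_t}=\tO(N).
\end{equation}

\paragraph{Simulation error.}
Since $\norm{\hat w_t-w_t}\le\omega_t(z_t)$,
\[
\norm{\hat x_{t+1}^f-x_{t+1}^f}_M\le(1-\gamma)\norm{\hat x_t^f-x_t^f}_M+\omega_t(z_t).
\]
The initial difference is $\tO(1)$, so $\sum_t\norm{\hat x_t^f-x_t^f}=\tO(N)$. Next, $\theta z_t^f=f(x_t^f)$ and $\norm{\theta\hat z_t^f-f(\hat x_t^f)}\le\omega_t(\hat z_t^f)$. Solving for the controls gives
\[
\norm{\hat z_t^f-z_t^f}\le C\big(\norm{\hat x_t^f-x_t^f}+\omega_t(\hat z_t^f)\big).
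\]
By the triangle inequality, $\omega_t(\hat z_t^f)\le\omega_t(z_t)+\beta\sqrt{N/T}\,(\norm{z_t-\bar z_t}+d_t)$. Therefore
\begin{equation}\label{eq:sim}
\sum_t\norm{\hat z_t^f-z_t^f}\le\tO(N)+\tO\big(\sqrt{N/T}\big)\sum_td_t.
\end{equation}

The function $\ell$ is $\tO(1)$-Lipschitz on all the points involved. Combining \eqref{eq:hedge}, \eqref{eq:track} and \eqref{eq:sim},
\[
\sum_t\big[\ell(z_t)-\ell(z_t^f)\big]\le\tO(N)+\sum_t\Big[\tO\big(\sqrt{N/T}\big)d_t-\mu d_t^2\Big]\le\tO(N).
\]
Since $N=\lceil\rho(T,\eta)\rceil$, this proves the theorem.\qed

\subsection{Proof of Lemma \ref{lem:width}}\label{app:width}
We intersect three events: that the noise is bounded by $\bar w$, the event of Lemma~\ref{lem:warm}, and the event of Lemma~\ref{lem:ls} with $H=\theta$, $\zeta_t=z_t$, $\kappa=N$ and $b_t=\E[w_t\mid\F_t]$. Exogeneity allows us to apply Lemma~\ref{lem:warm} conditionally on the noise. It also gives $b_t=\E[w_t\mid w_{<t}]$.

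Suppose all steps before some $t\ge N$ were safe. Then $z_i=\tO(1)$ for $i<t$ by \eqref{eq:bounded}. If $\eta\le T^{-1/3}$, Lemmas~\ref{lem:warm} and~\ref{lem:ls} give
\[
\norm{(\hat\theta_t-\theta)V_t^{1/2}}\le\sqrt N\,\tO(N^{-1/2})+\eta\sqrt T+\tO(1)\le\beta N/\sqrt T.
\]
Together with $V_t\succeq NI$, this proves the two inequalities in \eqref{eq:width}. If $\eta>T^{-1/3}$, they follow from Lemma~\ref{lem:warm} and $N\ge\sqrt T$. In both cases $\beta\sqrt{N/T}=\tO(T^{-1/6})$. So Lemma~\ref{lem:step} shows that step $t$ is safe and that $rm_t=\omega_t(z_t)$. By induction, the whole run is safe. Moreover $\norm{\hat w_t}\le\bar w+r$, so all $\hat z_t^f$ are $\tO(1)$.

It remains to sum the widths. If $\eta>T^{-1/3}$, the sum is $\tO(T/\sqrt N)=\tO(N)$. Otherwise $\norm{z_t}_{V_t^{-1}}\le1$ and $\det V_{t+1}=(1+\norm{z_t}^2_{V_t^{-1}})\det V_t$. Hence
\[
\sum_t\norm{z_t}^2_{V_t^{-1}}\le2\log\det(V_T/N)=O(\log T),
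\]
and the Cauchy--Schwarz inequality gives $\sum_t\omega_t(z_t)=\tO(N)$.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}
Fix $\theta$ and $\mathcal D$. We call dynamics $\theta$ with i.i.d.\ noise from $\mathcal D$ the \emph{nominal world}. Expectations refer to this world. Define $U_T(x)=x^\top Qx$ and
\[
\bar U_t(y)=\E_{\xi\sim\mathcal D}\,U_{t+1}(y+\xi),\qquad U_t(x)=\min_{y\in D}\big\{q(x,y)+\bar U_t(y)\big\}.
\]
By induction these functions are convex. The minimizer $f_t^*(x)$ is unique because $q$ is positive definite. The function $U_t(x)-x^\top Px$ is concave, since for $t<T$ it is a minimum of affine functions. Hence $U_t$ is differentiable and its gradient is $2\norm P$-Lipschitz. For $t<T$, the envelope theorem gives
\begin{equation}\label{eq:envelope}
\nabla U_t(x)=\nabla_xq(x,f_t^*(x)).
\end{equation}

The feedback $y_t=f_t^*(x_t)$ attains $J^*$. Let $x_t^*(v)$, $y_t^*(v)$ and $z_t^*(v)$ be its trajectory on a noise sequence $v$. These depend only on $v_{<t}$. We omit the argument when it is the nominal noise $w$. Define the multiplier
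\[
\lambda_t=-\nabla_yq(x_t^*,y_t^*)-\nabla\bar U_t(y_t^*).
\]

\begin{lemma}\label{lem:opt}
The following hold.
\begin{enumerate}
\item[(a)] $\norm{\lambda_t}\le C(1+\norm{w_{t-1}})$, and $\ip{\lambda_t}{y_t^*-y}\ge0$ for all $y\in D$.
\item[(b)] Every controller with finite expected cost satisfies
\[
\E J(\pi)-J^*\ge\mu\,\E\sum_{t<T}\norm{z_t-z_t^*}^2+\E\sum_{t<T}\ip{\lambda_t}{y_t^*-y_t}.
\]
\item[(c)] If the constraint binds, then $\E\sum_t\norm{\lambda_t}=\Omega(T)$.
\item[(d)] The constraint binds if, in the steady state of the unconstrained regulator, $y_t\notin D$ with positive probability.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:confound}
Let $\mathcal D$ be regular, and let $\Delta\in\R^{n\times2n}$ be such that $Y=\sum_t\ip{\lambda_t}{\Delta z_t^*}_+$ has $\E Y=\Omega(T)$. There is $c_0\in(0,1]$ with the following property. Suppose an algorithm is safe with probability at least $1-1/T$ in the nominal world and in one of the following worlds, where the $\xi_t$ are i.i.d.\ from $\mathcal D$:
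\begin{enumerate}
\item[(i)] dynamics $\theta+\epsilon\Delta$ and noise $\xi_t-\epsilon\Delta z_t^*(\xi)$, with $0<\epsilon\le c_0T^{-1/3}$;
\item[(ii)] dynamics $\theta+\epsilon\Delta$ and noise $\xi_t$, with $\epsilon=c_0T^{-1/2}$.
\end{enumerate}
Then $\Ropt\ge c\,\epsilon T-CT^{1/4}$ in the nominal world.
\end{lemma}

We first derive the three lower bounds and then prove the lemmas.

\subsection{Proof of Theorem \ref{thm:lower}}
Take $\Delta=\theta$, so that $\Delta z_t^*=y_t^*$. Since $D$ contains the ball of radius $r$, Lemma~\ref{lem:opt}(a) gives $\ip{\lambda_t}{y_t^*}\ge r\norm{\lambda_t}$. Thus $\E Y=\Omega(T)$ by Lemma~\ref{lem:opt}(c).

World (ii) gives $\Ropt\ge c\sqrt T$, which suffices if $\eta\le T^{-1/2}$. Otherwise use world (i) with
\[
\epsilon=\min\{c_0,1/\bar r\}\cdot\min\{\eta,T^{-1/3}\}.
\]
Its noise is $\xi_t-\epsilon y_t^*(\xi)$, which is covered by the hypothesis because $\norm{y_t^*}\le\bar r$. We obtain $\Ropt\ge c\min\{\eta T,T^{2/3}\}$, and this term is at least $c\sqrt T$.\qed

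\subsection{Proof of Corollary \ref{cor:minimax}}
Let $A=B=Q=R=1$, $D=[-1,1]$, $\Theta=[0.99,1.01]^2$ and $\pi^{\mathrm{init}}(x)=-x$. Both assumptions hold with $\bar w=8$. Let $\mathcal D$ have density $15(|w|-6)^2(7-|w|)^2$ on $6\le|w|\le7$. It is regular, because the square root of the density is Lipschitz and compactly supported.

The unconstrained regulator has $y_t=Lx_t$ with $L=(3-\sqrt5)/2$. Its steady state is symmetric, so $x_t\ge6$ with positive probability. Since $6L>1$, the constraint binds.

Here $q(x,y)=x^2+(y-x)^2$. By \eqref{eq:envelope}, $\bar U_t'(y)=4y-2\,\E f_{t+1}^*(y+\xi)$ for $t<T-1$, and $\bar U_{T-1}'(y)=2y$. So $|\bar U_t'|\le6$ on $D$. For $|x|\ge5$ and $y\in D$ we have $|\partial_yq|\ge8$, and hence $f_t^*(x)=\mathrm{sign}(x)$. Also $f_0^*(0)=0$ by symmetry. Every safe run has $|x_t|\ge5$ for $t\ge1$. Therefore the truncated linear controller with $L=1/2$ and $M=1$ produces exactly the optimal trajectory.

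In the nominal world the algorithm thus costs at most $b$ more than the optimal controller, with probability at least $1-1/T$. We may assume $b\ge0$, and then \eqref{eq:holder} gives $\Ropt\le b+O(T^{1/4})$. All dynamics in Theorem~\ref{thm:lower} lie in $\Theta$, and all its noise laws lie in $\mathcal W_\eta$. Hence $b=\Omega(\rho(T,\eta))$.

The only dependent noise used in the proof is $w_0=\xi_0$ and
\[
w_t=\xi_t-\epsilon\,\mathrm{sign}(\xi_{t-1})=\xi_t-\epsilon\,\mathrm{sign}(w_{t-1}).
\]
This is a mean-zero, one-dependent Markov chain.\qed

\subsection{Proof of Proposition \ref{prop:exception}}
The nominal problem splits into two independent scalar problems. In the second, $q(x,y)=x^2+y^2$, so $y_{2,t}^*=\lambda_{2,t}=0$ and $x_{2,t}^*(\xi)=\xi_{2,t-1}$. In the first, the constraint binds by Lemma~\ref{lem:opt}(d), so $\E\sum_t|\lambda_{1,t}|=\Omega(T)$.

Define $\Delta$ by $\Delta z=(x_2,0)$. Since $\lambda_{1,t}$ is independent of the second noise coordinate,
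\[
\E Y=\sum_{t\ge1}\E(\lambda_{1,t}w_{2,t-1})_+=\frac1{\sqrt{2\pi}}\sum_{t\ge1}\E|\lambda_{1,t}|=\Omega(T).
\]
The noise of world (i) is $w_t=\xi_t-\epsilon(w_{2,t-1},0)$. It is autoregressive with $\norm{\Phi_1}=\epsilon$. Lemma~\ref{lem:confound} with $\epsilon=c_0T^{-1/3}$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:confound}}
We first modify the algorithm. From the first time that it proposes a control with $\theta z_t\notin D$, it \emph{switches} to $u_t=-B^{-1}Ax_t$. Here $\theta$ is the fixed nominal matrix, so the modified controller $\tilde\pi$ can be run in either world. In the nominal world $\tilde\pi$ is always safe, and it switches with probability at most $1/T$. By \eqref{eq:holder},
\begin{equation}\label{eq:modified}
\E J(\tilde\pi)-J^*\le\Ropt+CT^{1/4}.
\end{equation}
From now on $z_t$ is the trajectory of $\tilde\pi$. Let $X=\E\sum_t\norm{z_t-z_t^*}^2$. Let $G$ be the event that there is no switch and the run is also safe for $\theta+\epsilon\Delta$.

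\paragraph{The price of the margin.}
We always have $\ip{\lambda_t}{y_t^*-y_t}\ge0$. On $G$ the point $y_t+\epsilon\Delta z_t$ also lies in $D$, so Lemma~\ref{lem:opt}(a) gives
\[
\ip{\lambda_t}{y_t^*-y_t}\ge\epsilon\ip{\lambda_t}{\Delta z_t}_+\ge\epsilon\ip{\lambda_t}{\Delta z_t^*}_+-\frac\mu2\norm{z_t-z_t^*}^2-C\epsilon^2\norm{\lambda_t}^2.
\]
By Lemma~\ref{lem:opt}(b) and \eqref{eq:modified},
\begin{equation}\label{eq:price}
\Ropt\ge\frac\mu2X+\epsilon\,\E[1_GY]-C\epsilon^2T-CT^{1/4}.
\end{equation}
Note that $\epsilon^2T=o(\epsilon T)$. If $X\ge\epsilon T$, we are done. So assume $X<\epsilon T$.

\paragraph{The two worlds are close.}
In either world, let $w_t=x_{t+1}-\theta z_t$ denote the nominal residual. The trajectory is a fixed function of the seed and these residuals. In case (i), define recursively
\[
h_t=\epsilon\Delta\big(z_t-z_t^*(w-h)\big).
\]
In case (ii), let $h_t=\epsilon\Delta z_t$. In both cases $h_t$ is a function of the seed and $w_{<t}$.

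In the alternative world, $w_t=\xi_t+h_t$ for all $t$. This is immediate in case (ii). In case (i) it follows by induction, because there $w_t=\xi_t+\epsilon\Delta(z_t-z_t^*(\xi))$. So, given the past, $w_t$ has law $\mathcal D$ in the nominal world and law $\mathcal D$ shifted by $h_t$ in the alternative.

We bound $\mathcal I=I_{\mathcal D}\,\E\sum_t\norm{h_t}^2$. In case (i), each $h_t$ is square-integrable by \eqref{eq:bounded} and induction. Lemma~\ref{lem:stable} then gives
\[
\E\sum_t\norm{h_t}^2\le C\epsilon^2X+C\epsilon^2\,\E\sum_t\norm{h_t}^2.
\]
For large $T$ the last term can be absorbed, so $\mathcal I\le C\epsilon^3T\le Cc_0^3$. In case (ii), \eqref{eq:bounded} gives $\mathcal I\le C\epsilon^2T=Cc_0^2$. The constants $C$ do not depend on $c_0$.

Let $F$ be the event that there is no switch and the run is unsafe for $\theta+\epsilon\Delta$. On $F$ the run is that of the original algorithm. So $F$ has probability at most $1/T$ in the alternative world. By Lemma~\ref{lem:change}, in the nominal world
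\[
\P(G^c)\le\P(\text{switch})+\P(F)\le2/T+3\mathcal I^{1/3}.
\]
Finally, $\E Y^2\le CT^2$ by \eqref{eq:bounded} and Lemma~\ref{lem:opt}(a). If $c_0$ is small enough, then
\[
\E[1_GY]\ge\E Y-\sqrt{\P(G^c)\,\E Y^2}\ge\E Y/2.
\]
Substituting into \eqref{eq:price} proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:opt}}
(a) The bound follows from \eqref{eq:envelope} and the boundedness of $D$. The inequality is the first-order condition for $y_t^*$.

(b) For fixed noise, the total cost is a quadratic function of $(y_0,\dots,y_{T-1})$. By \eqref{eq:envelope}, its gradient in $y_t$ at $y^*$ is $\nabla_yq(x_t^*,y_t^*)+\nabla U_{t+1}(x_{t+1}^*)$. The conditional mean of this gradient given $\F_t$ is $-\lambda_t$, and $y_t-y_t^*$ is $\F_t$-measurable. The second-order term is $\sum_t\ell(z_t-z_t^*)+\norm{x_T-x_T^*}_Q^2$. Taking expectations proves the claim.

(c) Apply (b) to the optimal unconstrained controller and use $\norm{y_t-y_t^*}\le\norm\theta\norm{z_t-z_t^*}$. Completing the square gives
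\[
J^*-J^{\mathrm{unc}}\le\frac{\norm\theta^2}{4\mu}\sum_t\E\norm{\lambda_t}^2\le C\Big(\sum_t\E\norm{\lambda_t}\Big)^{2/3}\Big(\sum_t\E\norm{\lambda_t}^4\Big)^{1/3}.
\]
The left side is $\Omega(T)$, and the last sum is $O(T)$ by (a).

(d) Expand the cost as in (b), now around the optimal unconstrained trajectory, whose multipliers vanish. This gives
\[
J^*-J^{\mathrm{unc}}\ge\mu\sum_t\E\norm{x_{t+1}^*-x_{t+1}^{\mathrm{unc}}}^2\ge\mu\sum_t\E\,\mathrm{dist}(y_t^{\mathrm{unc}},D)^2.
\]
The Riccati recursion converges and its limiting gain is stabilizing. Hence the law of $y_t^{\mathrm{unc}}$ converges to the steady-state law as $t$ and $T-t$ grow. Since $D$ is closed, all but $O(1)$ of the terms are bounded below by a positive constant.\qed

\subsection{Proof of Lemma \ref{lem:stable}}
Let $(x_t',y_t',z_t')$ be the trajectory of the optimal feedback on the noise $w-h$. Put $e_t=\ell(z_t'-z_t^*)$, and define the Bregman divergence
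\[
\mathcal B_t(x',x)=U_t(x')-U_t(x)-\ip{\nabla U_t(x)}{x'-x}\ge0.
\]
Substitute the Bellman equation at $x_t'$ and at $x_t^*$, use \eqref{eq:envelope}, and expand $q$. This yields
\[
\mathcal B_t(x_t',x_t^*)=e_t+\ip{\lambda_t}{y_t^*-y_t'}+\E\big[\mathcal B_{t+1}(y_t'+w_t,\,y_t^*+w_t)\mid\F_t\big].
\]
The middle term is non-negative by Lemma~\ref{lem:opt}(a). The next state is $x_{t+1}'=y_t'+w_t-h_t$, and $\nabla U_{t+1}$ is Lipschitz. Therefore
\begin{align*}
\mathcal B_{t+1}(x_{t+1}',x_{t+1}^*)-\mathcal B_{t+1}(y_t'+w_t,\,y_t^*+w_t)
&\le2\norm P\,\norm{y_t'-y_t^*}\,\norm{h_t}+\norm P\,\norm{h_t}^2\\
&\le e_t/2+C\norm{h_t}^2.
\end{align*}
Hence $\E\mathcal B_{t+1}(x_{t+1}',x_{t+1}^*)\le\E\mathcal B_t(x_t',x_t^*)-\E e_t/2+C\,\E\norm{h_t}^2$. We sum over $t$, using $x_0'=x_0^*$ and $e_t\ge\mu\norm{z_t'-z_t^*}^2$.\qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}We analyze an \emph{assisted run}, which follows Algorithm~\ref{alg:linear} except for two interventions.
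\begin{enumerate}
\item If the estimates of an epoch are undefined or violate
\begin{equation}\label{eq:accurate}
\norm{\hat\theta-\theta}+\sum_{j\ge1}\norm{\hat\Phi_j-\Phi_j}\le\epsilon_\tau,
\end{equation}
they are replaced by the true $(\theta,\Phi)$. Here $\hat\Phi_j=0$ for $j>k$.
\item Once an innovation has exceeded $\log T$ in norm, all later controls are chosen so that $y_t=rg_t/\norm{g_t}$, with $y_t=0$ if $g_t=0$. The targets $\bar y_t$ are still computed.
\end{enumerate}
Let $E_1$ be the event that no innovation exceeds $\log T$ in norm. Then $\P(E_1^c)$ is smaller than every power of $1/T$, and on $E_1$ the noise is bounded by $\bar w$. Note that $\epsilon_\tau\le2\beta N^{-1/2}\le T^{-1/30}$ always.

\begin{lemma}\label{lem:saturate}
The assisted run is always safe, and $\ip{g_t}{y_t}\ge r\norm{g_t}-C$ for all $t\ge N$.
\end{lemma}

\begin{lemma}\label{lem:estimate}
With probability $1-O(T^{-2})$ there is no intervention. If $\Gamma$ is invertible, then with probability $1-O(T^{-2})$ every epoch has $\epsilon_\tau=\tO(\tau^{-1/2})$.
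\end{lemma}

\begin{lemma}\label{lem:cost}
The expected cost of the assisted run is at most $J^*+\tO(N+\sum_\tau\tau\,\E\epsilon_\tau)$.
\end{lemma}

By Lemmas~\ref{lem:saturate} and~\ref{lem:estimate}, Algorithm~\ref{alg:linear} coincides with a safe run with probability $1-O(T^{-2})$. By \eqref{eq:holder}, the remaining event contributes $O(1)$ to $\Ropt$. If $\Gamma$ is invertible, then $\E\epsilon_\tau=\tO(\tau^{-1/2})$. Lemma~\ref{lem:cost} now gives $\Ropt=\tO(N+\sum_\tau\sqrt\tau)=\tO(\sqrt T)$.\qed

\subsection{Proof of Lemma \ref{lem:saturate}}
After the second intervention both claims are immediate. Before it, Lemmas~\ref{lem:warm} and~\ref{lem:step} give safety, and $\norm{y_t-\bar y_t}=\tO(\epsilon_\tau)$ in epoch $\tau$.

Let $\hat q$ and $\hat g_t$ be computed from $\hat\theta$, $\hat\Phi$ and $\hat w_{<t}$. Let $\hat U_t(y,v_{<t})$ be the optimal remaining reduced cost of the epoch in the estimated model, given previous action $y$ and noise history $v_{<t}$. It is zero at the end of the epoch. The target $\bar y_t$ minimizes
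\[
\hat q(\bar y_{t-1},y)+\E_{\xi\sim\mathcal D}\,\hat U_{t+1}\Big(y,\big(\hat w_{<t},\textstyle\sum_j\hat\Phi_j\hat w_{t-j}+\xi\big)\Big)-2\ip{\hat g_t}{y}
\]
over $y\in D$. The value $\hat U_{t+1}$ depends on $y$ only through the single bounded term $\hat q(y,y_{t+1})$. So the first two terms vary by at most $C$ over $D$. Comparing with a point of norm $r$ in the direction of $\hat g_t$ gives $\ip{\hat g_t}{\bar y_t}\ge r\norm{\hat g_t}-C$. The claim follows, because $g_t=\tO(1)$ and $\hat g_t-g_t=\tO(\epsilon_\tau)$ by \eqref{eq:accurate}.\qed

\subsection{Proof of Lemma \ref{lem:estimate}}
We repeatedly use that the density of $\mathcal D$ is bounded below on every bounded set.

\paragraph{Accuracy of $\hat\theta$.}
On $E_1$ all $z_t$ are $\tO(1)$, so the terms of \eqref{eq:arx} with $j>k$ have total size $\tO(\alpha^k)=o(1/T)$. Let $H=(H_0,\dots,H_k)$. Lemma~\ref{lem:ls} gives $\norm{(\hat H-H)V^{1/2}}=\tO(1)$ in every epoch. Hence $\hat H_0$ and $\hat H_1$ have error $\tO(\nu_\tau)$. The map \eqref{eq:recover} is Lipschitz near the truth. Together with Lemma~\ref{lem:warm}, this gives
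\[
\norm{\hat\theta-\theta}=\tO\big(\min\{\nu_\tau,N^{-1/2}\}\big).
\]

\paragraph{Accuracy of $\hat\Phi$.}
Let $\mathbf w_t=(w_{t-1},\dots,w_{t-k})$, let $v$ be a unit vector, and let $t\ge k$. Given $\F_{t-k}$, the scalar $v^\top\mathbf w_t$ is a constant plus $\sum_{i=1}^k\tilde v_i^\top\xi_{t-i}$. The affine map from $\mathbf w_t$ back to these $k$ innovations has Lipschitz constant at most $1+\sum_j\norm{\Phi_j}$. So $\norm{\tilde v}\ge c$, and some block has $\norm{\tilde v_i}\ge c/\sqrt k$.

Condition on all the other innovations. Then $|v^\top\mathbf w_t|\ge\norm{\tilde v_i}$ for all $\xi_{t-i}$ in one of the two unit balls centered at $\pm2\tilde v_i/\norm{\tilde v_i}$. Thus
\[
\E\big[\min\{(v^\top\mathbf w_t)^2,1\}\mid\F_{t-k}\big]\ge c/k.
\]
Apply Lemma~\ref{lem:small} to every point of a $T^{-2}$-net of the unit sphere and to every epoch. The net has $e^{O(k\log T)}$ points. On $E_1$, passing from the net to the whole sphere changes the sums by $o(1)$. So with probability $1-O(T^{-2})$, every epoch has $\sum_{t<\tau}\mathbf w_t\mathbf w_t^\top\succeq\tilde\Omega(\tau)I$.

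By Lemma~\ref{lem:ls}, the regression in step 3 would have error $\tO(\tau^{-1/2})$ if it used the true noise. Using $\hat w$ changes its normalized moment matrices by $\tO(\norm{\hat\theta-\theta})$. The normalized Gram matrix has inverse of size $\tO(1)$, so the estimate changes by the same order. Thus \eqref{eq:accurate} holds once $\beta$ is large enough. This choice of $\beta$ does not involve $\Gamma$, and the first claim follows.

\paragraph{Excitation of one lag.}
Now let $\Gamma$ be invertible, and put $a_t=\sum_{j\ge1}\alpha^j\norm{w_{t-j}}$. Fix a constant $b$; the constants below may depend on it. We claim that if $t\ge N$, $a_{t-1}\le b$, $v\in\R^{2n}$, and $\chi$ is $\F_{t-1}$-measurable, then
\begin{equation}\label{eq:onelag}
\P\big(\norm{\xi_{t-1}}\le C\ \text{ and }\ |v^\top z_t+\chi|\ge c\norm v\ \big|\ \F_{t-1}\big)\ge c.
\end{equation}

Write $v^\top z_t=v_x^\top x_t+v_y^\top y_t$, where $\norm{(v_x,v_y)}\ge c\norm v$. Given $\F_{t-1}$, and with $\xi=\xi_{t-1}$, we have $x_t=x^0+\xi$ and $g_t=g^0+\Gamma\xi$. Here $x^0$ and $g^0$ are fixed and $\norm{g^0}\le C$. It suffices to find two unit balls in a bounded region such that every value of $v_x^\top\xi+v_y^\top y_t$ on the first exceeds every value on the second by $c\norm v$.

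If $v_y\ne0$, let $e=v_y/\norm{v_y}$. On the unit balls centered at $\pm b_1\Gamma^{-1}e$ we have $g_t=\pm b_1e+O(1)$. If the constant $b_1$ is large, Lemma~\ref{lem:saturate} then gives $\pm e^\top y_t\ge r/2$. So the gap between these balls is at least
\[
r\norm{v_y}-b_2\norm{v_x},\qquad b_2=2(b_1\norm{\Gamma^{-1}}+1).
\]
This suffices when $b_2\norm{v_x}\le r\norm{v_y}/2$.

Otherwise $\norm{v_y}<2b_2\norm{v_x}/r$, and we use the unit balls centered at $\pm b_3v_x/\norm{v_x}$. Because $y_t\in D$, their gap is at least $2(b_3-1)\norm{v_x}-2\bar r\norm{v_y}$. For a large constant $b_3$ this is at least $\norm{v_x}\ge c\norm v$. This proves \eqref{eq:onelag}.

\paragraph{Excitation of two lags.}
Let $v=(v_0,\dots,v_k)$ be a unit vector. Suppose $t>N$ and $a_{t-2}\le b$, and condition on $\F_{t-2}$. We obtain two bounds, each holding with probability at least $c$.
\begin{itemize}
\item Require $\norm{\xi_{t-2}}\le1$, so that $a_{t-1}\le C$, and apply \eqref{eq:onelag} at time $t$. This gives $|v^\top\zeta_t|\ge c\norm{v_0}$.
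\item Apply \eqref{eq:onelag} at time $t-1$, and require $\norm{\xi_{t-1}}\le1$. Then $\norm{w_{t-1}}\le C$, so $\norm{z_t}\le C$ by \eqref{eq:bounded}. This gives $|v^\top\zeta_t|\ge c\norm{v_1}-C\norm{v_0}$.
\end{itemize}
Taking the better of the two,
\[
\E\big[\min\{(v^\top\zeta_t)^2,1\}\mid\F_{t-2}\big]\ge c\big(\norm{v_0}^2+\norm{v_1}^2\big).
\]

With probability $1-e^{-c\tau}$ we have $\sum_{t<\tau}a_t\le C\sum_{t<\tau}\norm{\xi_t}\le C\tau$, with constants that do not depend on $b$. Choose $b$ so large that at most $\tau/4$ of these $a_t$ exceed $b$. If $\tau\ge2N$, the last display then applies at $\tau/5$ or more times $t<\tau$. Lemma~\ref{lem:small} and the same net argument show that, with probability $1-O(T^{-2})$, for all these epochs and all unit $v$,
\[
v^\top Vv\ge c\tau\big(\norm{v_0}^2+\norm{v_1}^2\big)-\tO(1).
\]
Since also $v^\top Vv\ge1$, we get $v^\top Vv\ge\tilde\Omega(\tau)(\norm{v_0}^2+\norm{v_1}^2)$. By the Schur complement formula, $\nu_\tau^2=\tO(1/\tau)$. For the first epoch, $\epsilon_N=\tO(N^{-1/2})$ holds by definition.\qed

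\subsection{Proof of Lemma \ref{lem:cost}}
Expanding $q$ gives
\[
q(y_{t-1}+w_{t-1},y_t)=q(y_{t-1},y_t)+2\ip{w_{t-1}}{Py_{t-1}-A^\top Sy_t}+w_{t-1}^\top Pw_{t-1}.
\]
Sum over $t$ and use $\E[w_t\mid\F_t]=\sum_j\Phi_jw_{t-j}$. Every controller that is always safe then has expected cost $\E\sum_t\Lambda_t+O(1)$, plus a term that does not depend on the controller.

Fix any such controller $\pi^\circ$, with actions $y_t^\circ$ and reduced costs $\Lambda_t^\circ$. By conditioning on its seed, we may assume it is deterministic. The warm-up contributes $O(N)$ to $\E\sum_t(\Lambda_t-\Lambda_t^\circ)$.

Now fix an epoch $\tau$, and let sums run over its time steps. Let $W=1+\max_{t<T}\norm{w_t}$. Then $\E[\epsilon_\tau W]=\tO(\E\epsilon_\tau)$, and $\norm{\hat w_t-w_t}\le C\epsilon_\tau W$ for all $t$. Let $\hat\Psi$ be the impulse response of $\hat\Phi$. By \eqref{eq:accurate} and a Neumann series, $\sum_j\norm{\hat\Psi_j}\le2K$.

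\paragraph{Cost of the targets.}
The value $\hat U_t$ is an infimum over $D$-valued actions that are causal functions of the future innovations. Fix such actions and change the last entry of the noise history by a vector $d$. The noise $j$ steps later changes by $\hat\Psi_jd$, so the total reduced cost changes by at most $C\norm d$. Hence $\hat U_t$ is $C$-Lipschitz in that entry.

In the assisted run,
\[
\hat w_t=\sum_j\hat\Phi_j\hat w_{t-j}+\xi_t+b_t,
\]
where $b_t$ is $\F_t$-measurable and $\norm{b_t}\le C\epsilon_\tau W$. Let $\hat\Lambda_t=\hat q(\bar y_{t-1},\bar y_t)-2\ip{\hat g_t}{\bar y_t}$. The Bellman equation gives
\[
\hat\Lambda_t+\E\big[\hat U_{t+1}(\bar y_t,\hat w_{\le t})\mid\F_t\big]\le\hat U_t(\bar y_{t-1},\hat w_{<t})+C\norm{b_t}.
\]
Summing over the epoch,
\begin{equation}\label{eq:targets}
\E\sum_t\hat\Lambda_t\le\E\,\hat U_\tau(0,\hat w_{<\tau})+\tO(\tau\,\E\epsilon_\tau).
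\end{equation}

\paragraph{Comparison with $\pi^\circ$.}
Given $\F_\tau$, the actions $y_t^\circ$ are causal functions of the future innovations. They are therefore admissible in the estimated model. Let $\tilde w$ agree with $\hat w$ before time $\tau$ and then follow $\hat\Phi$ with the true innovations. The difference $d=\tilde w-w$ satisfies
\[
\Big\lVert d_t-\sum_j\hat\Phi_jd_{t-j}\Big\rVert\le C\epsilon_\tau W\quad\text{for all }t\ge0.
\]
Convolving with $\hat\Psi$ gives $\norm{d_t}\le C\epsilon_\tau W$. So the reduced cost of $y^\circ$ in the estimated model differs from $\Lambda_t^\circ$ by at most $C\epsilon_\tau W$ per step, plus $O(1)$ at the first step. Thus
\begin{equation}\label{eq:compare}
\E\,\hat U_\tau(0,\hat w_{<\tau})\le\E\sum_t\Lambda_t^\circ+\tO(\tau\,\E\epsilon_\tau).
\end{equation}

\paragraph{Cost of the actual controls.}
On $E_1$ we have $y_t=\bar y_t+\tO(\epsilon_\tau)$. Hence $\Lambda_t=\hat\Lambda_t+\tO(\epsilon_\tau)$, again up to $O(1)$ at the first step. Off $E_1$ both terms are $O(W)$, which contributes $o(1)$ in expectation. We combine this with \eqref{eq:targets} and \eqref{eq:compare}, sum over epochs, and take the infimum over $\pi^\circ$.\qed

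\begin{remark}\label{rem:tight}
Lemma~\ref{lem:cost} does not use the density of $\mathcal D$. Let $\bar w=K\log T$, and run Algorithm~\ref{alg:linear} with $N=\lceil T^{2/3}\rceil$, keeping $\hat\theta=\wu$, $\hat\Phi=0$ and $\epsilon_\tau=\beta/\sqrt N$ throughout. By Lemmas~\ref{lem:warm} and~\ref{lem:step}, it is safe with probability $1-O(T^{-2})$ for every law in $\mathcal W_{\bar w}$. By Lemma~\ref{lem:cost} and \eqref{eq:holder}, it has $\Ropt=\tO(T^{2/3})$ under i.i.d.\ noise from $\mathcal D$. This matches Theorem~\ref{thm:lower} for $\eta\ge T^{-1/3}$.
\end{remark}

\section{General Lemmas}\label{app:general}
The lemmas in this appendix use standard techniques. We include proofs for completeness.

\begin{lemma}\label{lem:warm}
Fix a noise sequence bounded by $\bar w$, and let $T^{1/10}\le N\le T$. The warm-up is safe, and with probability at least $1-T^{-2}$ we have $\norm{\wu-\theta}=\tO(N^{-1/2})$.
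\end{lemma}
\begin{proof}
Safety follows from Assumption~\ref{as:init} by induction, and then $z_t=\tO(1)$ by \eqref{eq:bounded}. Let $\sigma=1/\log T$. Because the noise is fixed, each of
\[
w_ts_t^\top,\quad w_ts_{t-1}^\top,\quad x_ts_t^\top,\quad u_ts_t^\top-\sigma I,\quad x_ts_{t-1}^\top-\sigma B
\]
is a martingale difference sequence in the filtration of the signs, with entries $\tO(1)$. By the Azuma--Hoeffding inequality, with probability at least $1-T^{-2}$,
\[
\frac1N\sum_tw_t\psi_t^\top=\tO(N^{-1/2}),\qquad
\frac1N\sum_tz_t\psi_t^\top=\begin{pmatrix}\sigma B&0\\ \Xi&\sigma I\end{pmatrix}+\tO(N^{-1/2})
\]
for some $\Xi=\tO(1)$. The block triangular matrix has inverse of size $\tO(1)$. By \eqref{eq:iv}, $\wu-\theta$ is the first average times the inverse of the second.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose $\norm{x_t}\le\bar r+\bar w$, and $\norm{(\hat\theta-\theta)z}\le\omega(z)\le T^{-1/30}\norm z$ for all $z$. Then $\norm{\hat B^{-1}}\le2K$ and the safe step \eqref{eq:step} is well defined. It satisfies $y_t\in D$, $rm_t=\omega(z_t)$ and $\norm{y_t-\bar y}\le(1+\bar r/r)\,\omega(z_t)$.
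\end{lemma}
\begin{proof}
The bound on $\hat B^{-1}$ holds for large $T$. Hence $u(m)=\tO(1)$ for all $m\in[0,1]$, and $m=1$ is feasible. By continuity, the smallest feasible value satisfies $rm_t=\omega(z_t)$. Finally, $y_t=(1-m_t)\bar y+(\theta-\hat\theta)z_t$, and the last term has norm at most $rm_t$. So $y_t\in(1-m_t)D+m_tD=D$, and the last bound follows too.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $o_t=H\zeta_t+b_t+\xi_t\in\R^n$, where $\zeta_t$ is $\F_t$-measurable and $\xi_t$ is an $\F_{t+1}$-measurable, conditionally mean-zero and $\sigma$-subgaussian vector. For $\kappa>0$, let
\[
V_t=\kappa I+\sum_{i<t}\zeta_i\zeta_i^\top,\qquad\hat H_t=\Big(\kappa H'+\sum_{i<t}o_i\zeta_i^\top\Big)V_t^{-1}.
\]
With probability at least $1-T^{-2}$, for all $t$ and all $H'$,
\[
\norm{(\hat H_t-H)V_t^{1/2}}\le\sqrt\kappa\,\norm{H'-H}+\Big(\sum_{i<t}\norm{b_i}^2\Big)^{1/2}+\sigma\sqrt{n\log\big(n^2T^4\det(V_t/\kappa)\big)}.
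\]
\end{lemma}
\begin{proof}
The matrix on the left equals $\big[\kappa(H'-H)+\sum_ib_i\zeta_i^\top+\sum_i\xi_i\zeta_i^\top\big]V_t^{-1/2}$. The first two terms are bounded using $\kappa I\preceq V_t$ and $\sum_i\zeta_i\zeta_i^\top\preceq V_t$. For scalar $\xi_i$, Theorem 1 of \citet{aps11} states that with probability at least $1-\delta$, for all $t$,
\[
\Big\lVert\sum_{i<t}\xi_i\zeta_i\Big\rVert_{V_t^{-1}}^2\le\sigma^2\log\big(\det(V_t/\kappa)/\delta^2\big).
\]
Apply this to each coordinate with $\delta=1/(nT^2)$.
\end{proof}

\begin{lemma}\label{lem:change}
Let $\mathcal D$ be regular, and let $h_t$ be a function of the seed and $w_{<t}$. Suppose the seed has the same law under $\P$ and $\P'$. Suppose also that, given the past, $w_t$ has law $\mathcal D$ under $\P$ and law $\mathcal D$ shifted by $h_t$ under $\P'$. Let $\mathcal I=I_{\mathcal D}\,\E_{\P}\sum_t\norm{h_t}^2$. Then $\P(F)\le\P'(F)+3\mathcal I^{1/3}$ for every event $F$.
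\end{lemma}
\begin{proof}
We may assume $0<\mathcal I<1$. Let $a=\mathcal I^{2/3}$. Define $\P''$ by applying the shift $h_t$ only while $I_{\mathcal D}\sum_{i\le t}\norm{h_i}^2\le a$. Along every path, the one-step Hellinger affinities of $\P$ and $\P''$ have product at least $1-a$. Backward induction shows that the affinity of $\P$ and $\P''$ is at least $1-a$. Their total variation distance is therefore at most $\sqrt{2a}$.

The laws $\P'$ and $\P''$ agree on subsets of the event $\{I_{\mathcal D}\sum_t\norm{h_t}^2\le a\}$. By Markov's inequality, the complement of this event has $\P$-probability at most $\mathcal I/a$. Hence $\P(F)\le\P'(F)+\sqrt{2a}+\mathcal I/a$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $X_t\in[0,1]$ be $\F_t$-measurable, and let $j\ge1$. For each $\tau$, with probability at least $1-\delta$,
\[
\sum_{j\le t<\tau}X_t\ge\frac12\sum_{j\le t<\tau}\E[X_t\mid\F_{t-j}]-j\log(j/\delta).
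\]
\end{lemma}
\begin{proof}
We have $e^{-x}\le1-x/2$ on $[0,1]$. So along each residue class modulo $j$, the exponential of the partial sums of $\frac12\E[X_t\mid\F_{t-j}]-X_t$ is a supermartingale. Apply Markov's inequality at level $\delta/j$ to each class and add the results.
\end{proof}

\end{document}
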